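# A Short Proof of the Spectral Projection Theorem for Mixtures of Spherical Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Vempala and Wang that the top singular subspace of a sample from a mixture of spherical Gaussians nearly contains the means. The proof measures sampling error in relative terms and then compares two unit vectors. It needs no net of subspaces and no matrix perturbation theory, and its sample size does not depend on the means. We also derive their classification guarantee, at the same separation and with fewer samples, using a simpler distance test.

## 1 Introduction

Recovering the components of a Gaussian mixture from unlabeled points is a basic problem in statistics. Let $F_i=N(\mu_i,\sigma_i^2I)$, $i=1,\dots,k$, be spherical Gaussians in $\mathbb R^n$, with mixing weights $w_i$, the smallest being $w_{\min}>0$. Each of $m$ independent points receives label $i$ with probability $w_i$ and is then drawn from $F_i$. We write $S_i$ for the set of points with label $i$, and $A$ for the matrix whose rows are the $m$ points.

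Vempala and Wang [13] showed that projecting onto the span $V$ of the top $r$ right singular vectors of $A$ hardly moves the means. For a failure probability $0<\delta<1$, put

$$L=\ln(4m/\delta),\qquad r=\max\{k,\lceil 96L\rceil\},\qquad \rho=\max_i\|\mu_i\|^2/\sigma_i^2 .$$

As in [13], we take $r<n$. Their main theorem [13, Theorem 3] says that if $0<\epsilon<1/2$ and

$$m>\frac{5000}{\epsilon^2w_{\min}}\Big(n\ln\frac{n\rho}{\epsilon}+\frac1{n-r}\ln\frac k\delta\Big),\tag{1}$$

then with probability at least $1-\delta$,

$$\sum_i w_i\,\mathrm{dist}(\mu_i,V)^2\le\epsilon\,(n-r)\sum_iw_i\sigma_i^2.\tag{2}$$

In their notation, $m$ times the left side is $\|\mathrm{proj}_U\mathrm E[A]\|^2-\|\mathrm{proj}_V\mathrm E[A]\|^2$, where $U$ contains the means and $\mathrm E[A]$ has $w_im$ rows equal to $\mu_i$.

They apply this in [13, Theorem 4] to recover all the sets $S_i$ in polynomial time, with probability at least $1-\delta$, when

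$$\|\mu_i-\mu_j\|\ge14\max\{\sigma_i,\sigma_j\}\,(rL)^{1/4}\qquad(i\ne j)\tag{3}$$

and $m=\Omega\big(n^3w_{\min}^{-2}(\ln(n/w_{\min})+\ln\rho+\ln(n/\delta))\big)$.

### 1.1 Previous work

The proof of (2) in [13] takes a union bound over a grid of subspaces. Rounding to the grid causes an error that grows with the means, and this error must be carried through the argument.

Two shorter arguments are well known, but neither gives the full theorem. The first bounds $A^TA/m$ minus its expectation in operator norm; see [9, Appendix C], [2, Section 4.1], [7, Proposition 2.10] and [5, Lemma 2]. That norm grows with the means, so the sample size is polynomial in $\rho$, whereas (1) is logarithmic. The second, due to Kannan, Salmasian and Vempala [6] and Achlioptas and McSherry [1], is independent of the means and applies to general mixtures. Its error bound does not tend to zero as $m$ grows.

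The closest argument we know is that of Gassiat and Naulet [4, Lemma 26], who avoid dependence on the means when every covariance is the identity. They split the sample covariance into signal, noise and cross terms, whiten the cross term, and invoke bounds on the extreme singular values of Gaussian matrices.

Our tools are standard. Relative error in every direction is the subspace embedding viewpoint of Sarlós [11]. Lemma 1 uses the dimension count behind the Courant–Fischer theorem, Lemma 2 is a Bernstein bound, and Lemma 3 is the usual net argument on a sphere [14].

For classification, removing wide components first comes from [13]. Comparing two points by their distances to third points appears in [12, 10]. The independence used in Lemma 5 is classical [3], and is used for a different kind of resampling in [15]. Other ways to handle the dependence between a sample and its singular vectors appear in [8, 16].

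### 1.2 Our results

Sections 3 and 4 prove the main theorem, and show that $m=O\big((n+\ln(1/\delta))/(\epsilon^2w_{\min})\big)$ suffices. The idea is that a sample estimates the second moment of every *affine* function to within a small *relative* error. This property is invariant under translation and scaling, so the means and variances play no part in proving it, and there is no cross term to estimate. One chain of inequalities then gives (2). All the concentration we need is proved here from Markov's inequality.

Section 5 proves the classification guarantee under (3) with $m=O(n^2/w_{\min}^2)$ and arbitrary variances. We keep the scheme of [13] (project, classify by distances, remove, repeat), but replace its steps (a)–(f) by a single distance test. We make no claim about those steps as printed. We also supply a step that [13] omits: the projection depends on the sample, so the projected points cannot simply be treated as Gaussian.

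## 2 The Spectral Algorithm

For an orthogonal projection $P$, write $q(x,y)=\|P(x-y)\|^2$. The *spread* of a finite set $T$ is its variance after projection:

$$\min_p\frac1{|T|}\sum_{y\in T}\|Py-p\|^2=\frac1{2|T|^2}\sum_{y,z\in T}q(y,z).$$

Set $\gamma=\sqrt{24L/r}\le1/2$ and $\kappa=(1+\gamma)/(1-\gamma)\le3$.

**Algorithm.** Repeat the following on the remaining points until none are left.

1. Let $P$ project onto the span of the top $r$ right singular vectors of the matrix $B$ of remaining points.
2. For each $x$, let $T(x)$ be the set of $y$ such that $q(x,z)/\kappa\le q(y,z)\le\kappa\,q(x,z)$ for all $z\ne x,y$.
3. Output the set $T(x)$ of largest spread, and remove it.

In step 1, the singular vectors are computed from $B^TB$ by a fixed rule. In step 3, ties go to the earliest $x$ in the sample. A round costs one singular value decomposition and $O(m^3)$ further operations. The algorithm is not needed until Section 5.

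## 3 The Best Subspace of an Accurate Sample

This section is deterministic. We write $a=(1\pm\eta)b$ for $|a-b|\le\eta b$. An affine function $f(x)=v\cdot x+t$ has second moment

$$\mathrm E_{F_i}[f^2]=(v\cdot\mu_i+t)^2+\sigma_i^2\|v\|^2 .$$

**Definition 1.** *The set $S_i$ is $\eta$-accurate if every affine $f$ satisfies*

$$\frac1m\sum_{x\in S_i}f(x)^2=(1\pm\eta)\,w_i\,\mathrm E_{F_i}[f^2].$$

A direction discarded by the projection carries no more energy than some direction of pure noise. Since the noise is nearly the same in both directions, little is left over for the means.

**Lemma 1.** *Let $J\subseteq\{1,\dots,k\}$, and suppose $S_i$ is $\eta_i$-accurate with $\eta_i\le1/3$ for each $i\in J$. Let the rows of $B$ be the points of these sets, and let $W$ be spanned by its top $r$ right singular vectors. Then every unit vector $v\perp W$ satisfies*

$$\sum_{i\in J}w_i(\mu_i\cdot v)^2\le3\sum_{i\in J}\eta_iw_i\sigma_i^2 .$$

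*Proof.* The space $W+\mathbb Rv$ has dimension $r+1>k$, so it contains a unit vector $u$ orthogonal to all the means. Write $u=\alpha v+\beta v'$, with $v'\in W$ a unit vector and $\alpha^2+\beta^2=1$. By the choice of $W$, we have $Bv'\perp Bv$ and $\|Bv'\|\ge\|Bv\|$. Hence $\|Bv\|\le\|Bu\|$, and

$$\sum_{i\in J}(1-\eta_i)w_i\big((\mu_i\cdot v)^2+\sigma_i^2\big)\le\frac{\|Bv\|^2}m\le\frac{\|Bu\|^2}m\le\sum_{i\in J}(1+\eta_i)w_i\sigma_i^2 .$$

Move the variance terms to the right and use $1-\eta_i\ge2/3$. □

## 4 The Likely Best Subspace

It remains to show that a large sample is accurate. We start with one function.

**Lemma 2 (Concentration).** *Let $\xi$ be a real Gaussian, possibly constant, with $\mathrm E[\xi^2]=1$. Let $Y$ be $\xi^2$ times an independent Bernoulli variable of mean $w$. For $0<\theta\le1/2$, a sum of $N$ independent copies of $Y$ is $(1\pm\theta)wN$, except with probability at most $2e^{-\theta^2wN/8}$.*

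*Proof.* Let $g,g'$ be independent standard Gaussians, and write $\xi=a+sg$ with $a^2+s^2=1$. The even moments of $g'$ are at least 1, so a binomial expansion gives, for $p\ge2$,

$$\mathrm E[\xi^{2p}]\le\mathrm E[(ag'+sg)^{2p}]=1\cdot3\cdots(2p-1)\le\tfrac38\,2^pp!.$$

Thus, for $|t|\le1/8$,

$$\mathrm E[e^{tY}]\le1+w\Big(t+\tfrac38\sum_{p\ge2}|2t|^p\Big)\le e^{w(t+2t^2)} .$$

Markov's inequality with $t=\pm\theta/4$ bounds each tail by $e^{wN(2t^2-|t|\theta)}=e^{-\theta^2wN/8}$. □

**Lemma 3.** *For $0<\eta\le1$, the set $S_i$ is $\eta$-accurate except with probability at most $2\cdot9^{n+1}e^{-\eta^2w_im/32}$.*

*Proof.* With $\|f\|^2=\mathrm E_{F_i}[f^2]$, the affine functions form a Euclidean space of dimension $n+1$. Consider the quadratic form

$$Q(f)=\frac1{w_im}\sum_{x\in S_i}f(x)^2-\|f\|^2 .$$

Let $M$ be the maximum of $|Q|$ on the unit sphere, attained at $f$. We must show that $M\le\eta$.

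Fix a maximal $\frac14$-separated subset of the sphere. It has at most $9^{n+1}$ elements, because the open balls of radius $1/8$ around them are disjoint and lie in a ball of radius $9/8$. By Lemma 2, except with the stated probability, all its elements $h$ satisfy $|Q(h)|\le\eta/2$. One of them lies within $1/4$ of $f$. Since $M$ is the operator norm of $Q$,

$$M=|Q(f)|\le|Q(h)|+M\|f-h\|\,\|f+h\|\le\eta/2+M/2.\qquad\square$$

The main theorem now follows.

**Theorem 1.** *Let $0<\epsilon\le1$. Inequality (2) holds with probability at least $1-\delta$ whenever*

$$m\ge\frac{288}{\epsilon^2w_{\min}}\Big((n+1)\ln9+\ln\frac{2k}\delta\Big).\tag{4}$$

*Proof.* By Lemma 3, with probability at least $1-\delta$ every $S_i$ is $(\epsilon/3)$-accurate. Lemma 1 then gives $\sum_iw_i(\mu_i\cdot v)^2\le\epsilon\sum_iw_i\sigma_i^2$ for each unit vector $v\perp V$. Sum over an orthonormal basis of $V^\perp$. □

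**Corollary 1 (Theorem 3 of [13]).** *The same conclusion holds under (1).*

*Proof.* If $\rho\le\epsilon$, then (2) always holds, since $\mathrm{dist}(\mu_i,V)^2\le\|\mu_i\|^2\le\epsilon\sigma_i^2$. Otherwise (1) gives $m>5000n/(\epsilon^2w_{\min})$. As $n>\max\{k,96L\}$, the bracket in (4) is at most $4n$, so (4) holds. □

## 5 Classifying After Projection

We first analyze one round of the algorithm, assuming that the projected distances are typical. Two points of the same component are then about equally far from any third point. Two points of well-separated components are told apart by a third point from the narrower one.

For a projection $P$ of rank $r$, put

$$D_{ij}=\|P(\mu_i-\mu_j)\|^2+r(\sigma_i^2+\sigma_j^2).$$

**Lemma 4.** *Assume (3). Suppose a round starts with the sets $S_i$, $i\in J$, each of size at least 2, and let $\sigma=\max_{i\in J}\sigma_i$. Suppose that for all $i,j\in J$:*

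*(i) $\|\mu_i-P\mu_i\|\le\sigma/12$;*

*(ii) $q(x,y)=(1\pm\gamma)D_{ij}$ for all distinct $x\in S_i$, $y\in S_j$.*

*Then the round outputs the set $S_i$ of largest spread.*

*Proof.* By (ii), $S_i\subseteq T(x)$ for every $x\in S_i$. Call $i$ *wide* if $\sigma_i\ge\sigma/6$.

Take $x\in S_i$ and $y\in S_j$, where $i\ne j$ and at least one of $i,j$ is wide. We claim that $y\notin T(x)$. The test is symmetric in $x$ and $y$, so we may assume $\sigma_i\le\sigma_j$. By (3) and (i), $\|P(\mu_i-\mu_j)\|\ge13\sigma_j(rL)^{1/4}$. Therefore

$$\frac{D_{ij}}{D_{ii}}\ge1+\frac{169}2\sqrt{\frac Lr}>1+16\gamma\ge1+\frac{4\gamma}{(1-\gamma)^2}=\kappa^2 .$$

For $z\in S_i\setminus\{x\}$, (ii) now gives $q(y,z)>\kappa\,q(x,z)$, which proves the claim. So $T(x)=S_i$ whenever $x\in S_i$ and $i$ is wide.

If $x\in S_i$ and $i$ is not wide, again fix $z\in S_i\setminus\{x\}$. Every $y\in T(x)$ satisfies

$$q(y,z)\le\kappa\,q(x,z)\le9r\sigma_i^2<r\sigma^2/4.$$

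So both $T(x)$ and its subset $S_i$ have spread below $r\sigma^2/4$. On the other hand, distinct points of a component of variance $\sigma^2$ have $q\ge r\sigma^2$, so that component has spread at least $r\sigma^2/4$. Thus the largest spread, among the $T(x)$ and among the $S_i$, is attained only by wide components. □

To obtain (ii), we must deal with the dependence of $P$ on the sample. The projection sees each $S_i$ only through its size, its centroid $c_i$, and its covariance $\Sigma_i=|S_i|^{-1}\sum_{x\in S_i}(x-c_i)(x-c_i)^T$. Redrawing $c_i$ and $\Sigma_i$ removes the dependence and barely moves the points.

**Lemma 5.** *Each sample point $x$ can be paired with a random point $x'$ of the same label so that:*

1. *Given the labels, the new sample has the same law as the old one, and is independent of $(c_i,\Sigma_i)_{i\le k}$.*
2. *If $S_i$ and its counterpart $S_i'$ are both $\eta$-accurate with $\eta\le1/6$, then $\|x-x'\|\le12\eta\,(\sigma_i+\|x'-\mu_i\|)$ for all $x\in S_i$.*

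*Proof.* Condition on the labels and treat the components independently. Normalize so that $\mu_i=0$ and $\sigma_i=1$, and drop the index $i$. If $|S|\le n$, draw the new points afresh. Part 2 is then vacuous, because some nonzero affine function vanishes on $S$.

Otherwise $\Sigma$ is almost surely invertible. Write each point as $x=c+\Sigma^{1/2}z$, and let $Z$ have the vectors $z$ as rows, so that $Z^T\mathbf 1=0$ and $Z^TZ=|S|\,I$. Multiply the data matrix on the left by a uniformly random orthogonal matrix $O$ that fixes $\mathbf 1$. This preserves its law, leaves $(c,\Sigma)$ unchanged, and replaces $Z$ by $OZ$. Whatever the data, $OZ$ is uniform among the solutions of the two equations above. Hence $Z$ is independent of $(c,\Sigma)$. Draw an independent copy $(c',\Sigma')$ of $(c,\Sigma)$ and set $x'=c'+\Sigma'^{1/2}z$. This gives part 1.

For part 2, divide the estimate of Definition 1 for $f(x)=v\cdot x+t$ by the estimate for $f=1$. For unit vectors $v$, this yields

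$$v^T\Sigma v+(v\cdot c+t)^2=(1\pm3\eta)(1+t^2).$$

Subtracting the cases $t=1$ and $t=-1$ gives $\|c\|\le3\eta$. Minimizing over $t$ gives $v^T\Sigma v=1\pm3\eta$, so $\|\Sigma^{1/2}-I\|\le3\eta\le1/2$ in operator norm. The same bounds hold for $c'$ and $\Sigma'$. Hence $\|z\|\le2\|x'\|+1$, and

$$\|x-x'\|\le6\eta(1+\|z\|)\le12\eta(1+\|x'\|).\qquad\square$$

**Theorem 2.** *There is an absolute constant $C$ such that, if (3) holds and $m\ge Cn^2/w_{\min}^2$, then with probability at least $1-\delta$ the algorithm outputs exactly $S_1,\dots,S_k$, in some order.*

This covers the sample sizes of [13, Theorem 4], since (3) forces $\rho\ge1$ when $k\ge2$.

*Proof.* Take $C=4\cdot10^7$ and $\eta_i=w_{\min}/(500\sqrt{nw_i})$.

Consider an *ideal run* of the algorithm, which knows the labels and in each round removes the remaining $S_i$ of largest spread, with the same rule for ties. Let $P_1,\dots,P_k$ be its projections. In each round, $B^TB$ is a sum of matrices $|S_i|(\Sigma_i+c_ic_i^T)$, and the spread of $S_i$ is $\mathrm{tr}(P_\ell\Sigma_i)$. (For an empty set take $c_i=0$ and $\Sigma_i=0$.) So the ideal run is determined by the labels and the pairs $(c_i,\Sigma_i)$. Given the labels, it is therefore independent of the new sample of Lemma 5.

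Each of the following three events fails with probability at most $\delta/4$.

- *Every $S_i$ and $S_i'$ is $\eta_i$-accurate.* By Lemma 3, the failure probability is at most $4k\,9^{n+1}e^{-5n}\le e^{-n}$.
- *Every $x'\in S_i'$ satisfies $\|x'-\mu_i\|^2\le\frac32n\sigma_i^2$.* By Lemma 2 with $w=1$, the failure probability is at most $2me^{-n/32}\le2me^{-3L}$.
- *For every $P=P_\ell$ and all distinct $x'\in S_i'$, $y'\in S_j'$, we have $q(x',y')=(1\pm0.9\gamma)D_{ij}$.* Given the labels and the ideal run, $P(x'-y')$ is a spherical Gaussian in $r$ dimensions with expected squared length $D_{ij}$. Choose an orthonormal basis in which its mean has equal coordinates. Its coordinates are then independent and identically distributed, so Lemma 2 applies after scaling. The failure probability is at most $km^2e^{-2.43L}$, which is at most $\delta/4$ because $m\ge k^4$.

Assume all three events hold. Accuracy implies $|S_i|>n\ge2$. We check the other hypotheses of Lemma 4 in each ideal round.

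For (i), if $\mu_i\neq P\mu_i$, apply Lemma 1 with $v$ along $\mu_i-P\mu_i$. Since $\sum_j\sqrt{w_j}\le\sqrt k\le\sqrt n$,

$$\|\mu_i-P\mu_i\|^2\le\frac{3\sigma^2}{w_{\min}}\sum_j\eta_jw_j\le\frac{3\sigma^2}{500}<\frac{\sigma^2}{144}.$$

For (ii), note that $\eta_i\le1/(500\sqrt n)$, so Lemma 5 gives $\|x-x'\|\le\sigma_i/20$ for $x\in S_i$. The lengths $\|P(x-y)\|$ and $\|P(x'-y')\|$ therefore differ by at most

$$\frac{\sigma_i+\sigma_j}{20}\le\frac1{20}\sqrt{\frac{2D_{ij}}r}\le\frac\gamma{30}\sqrt{D_{ij}} .$$

Their sum is at most $3\sqrt{D_{ij}}$, so their squares differ by at most $0.1\gamma D_{ij}$. Together with the third event, this proves (ii).

By Lemma 4 and induction on the rounds, the algorithm coincides with the ideal run. □

## 6 Remarks

The proof of Theorem 1 uses only $r\ge k$, so it also applies to projection onto exactly $k$ singular vectors. The factor $n-r$ in (2) can be improved to $\min\{k,n-r\}$, by summing only over an orthonormal basis for the span of the vectors $\mu_i-\mathrm{proj}_V\mu_i$.

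Lemma 1 uses only first and second moments, so it holds unchanged for the weakly isotropic distributions of [13]. Extending Theorem 1 to such a family requires only a one-dimensional tail bound in place of Lemma 2. The proof of Lemma 5, in contrast, is specific to Gaussians.

## References

[1] D. Achlioptas and F. McSherry. On spectral learning of mixtures of distributions. In *Proceedings of COLT*, 2005.

[2] S. Chen, V. Kontonis, and K. Shah. Learning general Gaussian mixtures with efficient score matching. arXiv:2404.18893, 2024.

[3] M. L. Eaton. *Multivariate Statistics.* Wiley, 1983.

[4] É. Gassiat and Z. Naulet. Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129, 2026.

[5] H. He and G. Cheng. Sharp proper estimation of fixed-component Gaussian location mixtures in polynomial time. arXiv:2608.12701, 2026.

[6] R. Kannan, H. Salmasian, and S. Vempala. The spectral method for general mixture models. In *Proceedings of COLT*, 2005.

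[7] X. Liu and H. Zhang. Model selection and parameter estimation for multidimensional Gaussian mixture models with a common covariance matrix. arXiv:2603.19657, 2026.

[8] M. Löffler, A. Y. Zhang, and H. H. Zhou. Optimality of spectral clustering in the Gaussian mixture model. arXiv:1911.00538, 2019.

[9] O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. arXiv:1710.11592, 2017.

[10] S. Sarkar and A. K. Ghosh. On perfect clustering of high dimension, low sample size data. arXiv:1612.09121, 2016.

[11] T. Sarlós. Improved approximation algorithms for large matrices via random projections. In *Proceedings of FOCS*, 2006.

[12] Y. Terada. Clustering for high-dimension, low-sample size data using distance vectors. arXiv:1312.3386, 2013.

[13] S. Vempala and G. Wang. A spectral algorithm for learning mixture models. *Journal of Computer and System Sciences*, 68(4):841–860, 2004.

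[14] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

[15] R. Zare Moayedi, M. H. Yassaee, and J. B. Ebrahimi. Optimal private Gaussian multi-sampling. arXiv:2611.30146, 2026.

[16] A. Y. Zhang and H. H. Zhou. Leave-one-out singular subspace perturbation analysis for spectral clustering. arXiv:2205.14855, 2022.
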